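\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{On the Probability That the Single-Level Relaxation\\ of a Bilevel Linear Program Is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is $NP$-hard to decide whether the \emph{single-level relaxation} (SLR) of a bilevel linear program is exact. We determine how often it is exact in the Gaussian versions of the two classical probabilistic models of linear programming. Let the leader control $n$ variables and the follower $m$, and let $\kappa\in[0,1]$ measure the misalignment of their objectives. In the \emph{sign-invariant model}, the probability of exactness is
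\[
\erf\Big(\frac{\pi\,n^{3/2}}{\sqrt6\,\kappa\,m}\Big)+o(1)\qquad(n\to\infty),
\]
whatever the number of constraints. Thus, once $n\gg m^{2/3}$, one linear program solves the bilevel problem with high probability, even for opposite objectives. For every split of the variables, subexponentially many linear programs suffice with high probability. In \emph{Borgwardt's model} with proportionally many constraints, we prove a sharp phase transition at an explicit value $\kappa_*>0$. Below it the SLR is exact, and above it the relative gap stays bounded away from zero. Finally, we give a condition under which one integer linear program solves a random 0--1 bilevel program.
\end{abstract}

\section{Introduction}

In a \emph{bilevel program}, a \emph{leader} fixes some of the variables, and a \emph{follower} then chooses the others so as to optimize an objective of its own; see the survey \cite{KLLS}. We study the optimistic linear problem
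\[
[\mathbf{BP}]:\quad z^*_{BP}:=\min_{x,y}\Big\{a^\top x+d^\top y:\ y\in\argmin_{y'}\{g^\top y':\ Lx+Fy'\le f\}\Big\}.
\]
It has $n$ leader variables $x$, $m$ follower variables $y$, and $q$ constraints. A leader decision is infeasible if the follower has no optimal response to it, and $z^*_{BP}=+\infty$ if this happens for all decisions. We write
\[
N:=n+m,\qquad u:=(x,y),\qquad c:=(a,d),\qquad A:=[L\ \ F],
\]
and assume that $c\neq0$ and $g\ne0$. The case $g=-d$ is the \emph{min-max} problem. With continuous variables, [\textbf{BP}] is strongly $NP$-hard \cite{HJS}. With binary variables, it is $\Sigma_2^P$-hard \cite{Jer}.

\subsection{Single-Level Relaxation}

The usual first step in solving [\textbf{BP}] is to ignore the follower's objective:
\[
[\mathbf{SLR}]:\quad z^*_{SLR}:=\min_u\{c^\top u:\ Au\le f\}.
\]
This problem is also called the high-point relaxation. We call it \emph{exact} if $z^*_{SLR}=z^*_{BP}$. It can be arbitrarily weak, and hierarchies of stronger bounds have been developed \cite{ALP,SPR}.

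Ketkov and Prokopyev \cite{KP} show that exactness is $NP$-hard to recognize for continuous min-max problems, and $\Sigma_2^P$-hard to recognize for binary ones. They deduce that, under standard complexity assumptions, no bound of comparable cost improves on [\textbf{SLR}] whenever there is room for improvement. They also prove that the gap is at most $\|d-g\|$ times a diameter of the follower's feasible sets, and they ask for structural conditions that govern the quality of such bounds.

These are worst-case results. The hard instances in \cite{KP} are degenerate, and their gap estimate gives exactness only when $g=d$ or the diameter is zero. This leaves a basic question open.

\begin{itemize}
\item[] [\textbf{RQ}]: For which dimensions, and for how much disagreement between the objectives, is [\textbf{SLR}] exact on \emph{most} instances?
\end{itemize}

For linear programming, questions about most instances have long been studied in two models. One is the sign-invariant model \cite{AB,Adl,Hai,MS}, and the other is Borgwardt's rotation-symmetric model \cite{Bor}. In the latter, the optimal value is now known asymptotically \cite{BOT,Sto}. Phase transitions are also known for the exactness of convex relaxations in signal recovery \cite{ALMT,DT}. We know of no earlier result on the probability that a bilevel relaxation is exact.

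\subsection{Our Contributions}

We allow arbitrary deterministic objectives and draw the constraints at random. It turns out that the objectives matter asymptotically only through the \emph{misalignment}
\[
\kappa:=\min_{\theta\ge0}\frac{\|d-\theta g\|}{\|(a,d)\|}\in[0,1].
\]
This is a scale-free version of the distance $\|d-g\|$ used in \cite{KP}. It equals $1$ for a min-max problem with $a=0$.

For continuous variables, we answer [\textbf{RQ}] in both models.
\begin{itemize}
\item In the sign-invariant model, we find the limiting probability of exactness (Theorem~\ref{thm:si}). The transition occurs when $n$ is of order $(\kappa m)^{2/3}$. Hence, a leader who controls a vanishing fraction of the variables can already attain $z^*_{SLR}$ against an adversarial follower.
\item In the same model, [\textbf{BP}] can be solved with high probability by $\exp(O(m^{2/3}\log N))$ linear programs, for every $n$ (Theorem~\ref{thm:alg}). In the worst case, the reduction in \cite[Theorem~1]{KP} rules out time $2^{o(N)}$ under the exponential time hypothesis \cite{IPZ}.
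\item In the rotation-symmetric model, we locate a sharp threshold $\kappa_*$ between a zero gap and a constant gap (Theorem~\ref{thm:rs}). The threshold is always positive, and it exceeds $1$ in a nonempty region (Proposition~\ref{prop}). For example, if $n=m$ and $q=5m$, then [\textbf{SLR}] is exact with high probability for any objectives.
\end{itemize}
For binary variables, we prove a distribution-free bound on the probability that [\textbf{SLR}] fails to be exact (Theorem~\ref{thm:int}). This last result gives a sufficient condition only. Table~\ref{tab} collects the three regimes.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Model & Exact with high probability & Not exact with high probability\\
\midrule
Sign-invariant, $n\to\infty$ & $n\gg(\kappa m)^{2/3}$ & $n\ll(\kappa m)^{2/3}$\\
Rotation-symmetric & $\kappa<\kappa_*$ & $\kappa>\kappa_*$ (constant gap)\\
Binary, $q/N$ a small constant & $q\ge8\sqrt{mN}$ & not determined here\\
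\bottomrule
\end{tabular}
\caption{Exactness of the single-level relaxation on random instances.}\label{tab}
\end{table}

Our main tool is Gordon's Gaussian comparison inequality \cite{Gor}, in the convex form of Thrampoulidis, Oymak and Hassibi \cite{TOH}, which builds on work of Stojnic. It does not apply to [\textbf{BP}] directly. The problem is nonconvex, and the constraints that decide exactness are selected by the optimal solution of [\textbf{SLR}], so they are no longer independent Gaussians. Much of the proof consists in identifying their conditional law.

Section~\ref{sec:blp} treats continuous variables, Section~\ref{sec:int} treats binary variables, and Section~\ref{sec:con} lists open problems.

\medskip\noindent\textbf{Notation.} A \emph{Gaussian} matrix or vector has independent $\mathcal N(0,1)$ entries. Norms of vectors are Euclidean, $P_v$ is the orthogonal projection onto $v^\perp$, and $t_\pm:=\max\{\pm t,0\}$. The symbol $W_2$ denotes the quadratic Wasserstein distance. We write ``w.h.p.'' for ``with probability tending to one''. Random $o(1)$ terms tend to zero in probability.

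\section{Bilevel Linear Programs}\label{sec:blp}

Let $x\in\R^n$ and $y\in\R^m$, with $m\ge2$ and $q\ge N$. Normalize $\|c\|=\|g\|=1$. The two models are as follows.
\begin{itemize}
\item[] [\textbf{SI}]: The matrix $[A\ \ f]$ is Gaussian, conditioned on [\textbf{SLR}] having an optimal solution.
\item[] [\textbf{RS}]: The matrix $A$ is Gaussian and $f=\one$.
\end{itemize}
Before conditioning, both laws are invariant under $A\mapsto-A$. We therefore substitute $-u$ for $u$, and \emph{in the proofs of this section both players maximize}.

Let $P:=\{u:Au\le f\}$, and call a set of $N$ row indices a \emph{basis}. Almost surely, $A_B$ is invertible and $A_B^{-\top}c$ has no zero entry for every basis $B$, and no point lies on $N+1$ constraint hyperplanes. So an optimal solution $u^*$ of [\textbf{SLR}], if there is one, is unique. Its active constraints form a basis $B$, whose multiplier vector is $\lambda=A_B^{-\top}c>0$.

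By duality, $u\in P$ is bilevel feasible if and only if $F^\top\mu=g$ for some $\mu\ge0$ supported on the constraints active at $u$. The bilevel feasible set is thus a finite union of faces of $P$, and
\begin{equation}\label{eq:crit}
[\mathbf{SLR}]\text{ is exact}\iff F_B^\top\mu=g\text{ for some }\mu\ge0 .
\end{equation}

We use the convex Gaussian min-max theorem \cite[inequalities (16) and (21)]{TOH}. Let $G,\gamma,h$ be independent and Gaussian, let $S_1,S_2$ be compact, and let $\psi$ be continuous. Put
\[
\Phi=\min_{v\in S_1}\max_{z\in S_2}\{z^\top Gv+\psi(v,z)\},\qquad
\phi=\min_{v\in S_1}\max_{z\in S_2}\{\|v\|\gamma^\top z-\|z\|h^\top v+\psi(v,z)\}.
\]
Then $\Prb(\Phi<t)\le2\Prb(\phi\le t)$ for all $t$. If the sets are convex and $\psi$ is convex-concave, then also $\Prb(\Phi>t)\le2\Prb(\phi\ge t)$. We need a feasibility version.

\begin{lemma}\label{lem:gordon}
Let $C$ be a closed set of pairs $(v,w)$. Let $\mathcal E$ be the event that $Gv=w$ for some $(v,w)\in C$. Let $\mathcal E'$ be the event that some $(v,w)\in C$ satisfies the auxiliary inequality
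\[
\big\|\,\|v\|\gamma-w\,\big\|\le h^\top v .
\]
Then \emph{(i)} $\Prb(\mathcal E)\le2\Prb(\mathcal E')$, and \emph{(ii)} if $C$ is convex, $1-\Prb(\mathcal E)\le2(1-\Prb(\mathcal E'))$.
\end{lemma}

\begin{proof}
Suppose first that $C$ is compact. Apply the theorem to the variable $(v,\varepsilon w)$, with $S_2$ the unit ball and $\psi=-z^\top w$, and let $\varepsilon\to0$. Its inequalities pass to the limits
\[
\Phi=\min_C\|Gv-w\|,\qquad \phi=\min_C\big(\big\|\|v\|\gamma-w\big\|-h^\top v\big)_+ .
\]
Now let $t\downarrow0$. For closed $C$, intersect $C$ with larger and larger balls.
\end{proof}

\subsection{The Sign-Invariant Model}

Exactness will be decided by the shape of one random polytope.

\begin{lemma}\label{lem:cell}
Let $k\to\infty$ and $k/N\to0$, and put $\eta:=\pi k/N$. Let $G$ be an $N\times k$ Gaussian matrix, and let $\rho\in\R^N$ be an independent vector of independent $|\mathcal N(0,1)|$ entries. Put $Z:=\{v\in\R^k:Gv\le\rho\}$. For every $\delta>0$, w.h.p.\ $\|v\|\le2\eta$ on $Z$, and the projection of $Z$ onto the first two coordinates lies between the centered discs of radii $(1\pm\delta)\eta/\sqrt3$.
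\end{lemma}

\begin{proof}
We condition on $\rho$ and apply Lemma~\ref{lem:gordon} with the constraint $w\le\rho$. The auxiliary inequality becomes
\begin{equation}\label{eq:cellaux}
T(\|v\|)^{1/2}\le h^\top v,\qquad T(\sigma):=\|(\sigma\gamma-\rho)_+\|^2 .
\end{equation}
The density of $\rho_1$ at zero and $\E(\gamma_1)_+^3$ both equal $\sqrt{2/\pi}$. Hence, as $\sigma\to0$,
\[
\E(\sigma\gamma_1-\rho_1)_+^2\sim\frac{2\sigma^3}{3\pi},\qquad \E(\sigma\gamma_1-\rho_1)_+^4=O(\sigma^5).
\]
Chebyshev's inequality gives $T(s\eta)/(k\eta^2)\to\frac23s^3$ in probability. By monotonicity, this holds uniformly for $s\in[0,2]$. Also $\|h\|^2=(1+o(1))k$ and $h_1,h_2=o(\sqrt k)$.

The ratio $T(\sigma)/\sigma^2$ is nondecreasing and equals $(\frac43+o(1))k$ at $\sigma=2\eta$. So w.h.p.\ \eqref{eq:cellaux} has no solution with $\|v\|\ge2\eta$.

Now fix $(v_1,v_2)$ of norm $t\eta$, and let $\|v\|=s\eta\le2\eta$. The maximum of $h^\top v$ over the other coordinates is $\eta\sqrt k\,(\sqrt{s^2-t^2}+o(1))$. Thus \eqref{eq:cellaux} forces
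\[
t^2\le s^2-\tfrac23s^3+o(1)\le\tfrac13+o(1),
\]
and Lemma~\ref{lem:gordon}(i) yields both outer bounds.

Conversely, if $t<1/\sqrt3$ is fixed, then \eqref{eq:cellaux} is solvable w.h.p.\ with $s=1$. By Lemma~\ref{lem:gordon}(ii), the point $(v_1,v_2)$ lies in the projection of $Z$ w.h.p. Apply this to the vertices of a polygon lying between the discs of radii $(1-\delta)\eta/\sqrt3$ and $\eta/\sqrt3$, and use convexity.
\end{proof}

The polytope $Z$ is a finite analogue of the Poisson zero cell. Kabluchko \cite{Kab} proved that this cell has asymptotically $\sqrt{2\pi/3}\,k^{3/2}$ facets on average. The same exponent appears below.

\begin{theorem}\label{thm:si}
In model \emph{[\textbf{SI}]}, as $n\to\infty$, uniformly in $m$, $q$ and the objectives,
\[
\Prb\big(z^*_{SLR}=z^*_{BP}\big)=\erf\Big(\frac{\pi\,n^{3/2}}{\sqrt6\,\kappa\,m}\Big)+o(1).
\]
For $\kappa=0$, the main term is read as $1$.
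\end{theorem}

\begin{proof}
\emph{Step 1: removing the conditioning.} Before conditioning, a fixed basis $B$ is optimal if and only if $A_B^{-\top}c>0$ and its vertex satisfies the other $q-N$ constraints. Given $(A_B,f_B)$, the second event has probability $2^{-(q-N)}$. Changing the sign of a row of $A_B$ changes the sign of its multiplier, so the first event has probability $2^{-N}$. Therefore
\begin{equation}\label{eq:solv}
\Prb([\mathbf{SLR}]\text{ has an optimal solution})=\tbinom qN2^{-q}.
\end{equation}
Moreover, the optimal basis matrix is distributed as a Gaussian matrix whose rows have been multiplied by the signs of their multipliers.

From now on, let $A=[L\ F]$ be an unconditioned $N\times N$ Gaussian matrix and $\lambda=A^{-\top}c$. By \eqref{eq:crit}, we must compute the probability that some $\mu$ satisfies
\begin{equation}\label{eq:sign}
F^\top\mu=g,\qquad \lambda_i\mu_i\ge0\quad\text{for all }i .
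\end{equation}

\emph{Step 2: reduction to the plane.} Rotate the follower's coordinates so that $d,g\in\R^2\times\{0\}$, and regard $d,g$ as vectors in $\R^2$ and $c$ as a vector in $\R^{n+2}$. Write $A=[A_1\ A_2]$, where $A_1$ has $n+2$ columns. Both $\lambda$ and any solution $\mu$ lie in $V:=\ker A_2^\top$.

Let the columns of $U$ be a uniformly random orthonormal basis of $V$. Then $U$ is Haar distributed, and $K:=A_1^\top U$ is a square Gaussian matrix independent of $U$. We have $\lambda=UK^{-1}c$. Put $r:=1/\|K^{-1}c\|$. By rotation invariance, $r$ has the law of the distance from one row of $K$ to the span of the others, which is $|\mathcal N(0,1)|$.

Let $K_y$ consist of the last two rows of $K$. Choose an orthogonal matrix $O=O(K)$ with first column $rK^{-1}c$ such that
\[
K_yO=[\,rd\ \ J\ \ 0\,],
\]
where $J$ is a $2\times2$ positive semidefinite matrix. Since $J^2=K_yK_y^\top-r^2dd^\top$, we have $J=\sqrt n\,(I+o(1))$. Replace $U$ by $UO$, which is still Haar distributed and independent of $K$. Now $\lambda$ is a positive multiple of the first column of $U$, and for $\mu=U\zeta$,
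\begin{equation}\label{eq:image}
F^\top\mu=r\zeta_1d+J(\zeta_2,\zeta_3)^\top .
\end{equation}

\emph{Step 3: the attainable follower objectives.} Realize $U$ by Gram--Schmidt orthogonalization $\Gamma=UR$ of an $N\times(n+2)$ Gaussian matrix $\Gamma$ independent of $K$. Let $k:=\min\{n+1,\lfloor N^{3/4}\rfloor\}$, and consider
\[
\mu=\Gamma(1,v,0)^\top,\qquad v\in\R^k .
\]
The sign conditions in \eqref{eq:sign} say that $Gv\le\rho$, where $\rho_i=|\Gamma_{i1}|$ and $G_{ij}=-\operatorname{sign}(\Gamma_{i1})\Gamma_{i,j+1}$. That is, $v$ lies in the polytope $Z$ of Lemma~\ref{lem:cell}.

The upper triangular matrix $R$ has $R_{jj}^2\sim\chi^2_{N-j+1}$ and standard normal entries above the diagonal. So for $j\le3$ we have $R_{jj}=(1+o(1))\sqrt N$, and the remaining entries of row $j$ in the first $k+1$ columns have total norm $o(\sqrt N)$. Since $\zeta=R(1,v,0)^\top$, uniformly for $\|v\|\le2\eta$,
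\[
\zeta_1/\sqrt N=R_{11}/\sqrt N+o(\eta),\qquad(\zeta_2,\zeta_3)/\sqrt N=(v_1,v_2)+o(\eta).
\]
Let $\mathcal W:=\{F^\top\mu/\sqrt N:v\in Z\}$, a convex subset of the plane. By \eqref{eq:image} and Lemma~\ref{lem:cell}, it lies between two discs with center $r'd$ and radii $(1\pm o(1))\varrho$, where
\[
r':=\frac{rR_{11}}{\sqrt N}=(1+o(1))r,\qquad\varrho:=\frac{\pi k\sqrt n}{\sqrt3\,N}.
\]
The open ray $\{\theta g:\theta>0\}$ is at distance $\kappa r'$ from the center. For every $\delta>0$, outside an event of probability $o(1)$, the ray therefore meets $\mathcal W$ if $\kappa r\le(1-\delta)\varrho$, and misses $\mathcal W$ if $\kappa r\ge(1+\delta)\varrho$. If it meets $\mathcal W$, then \eqref{eq:sign} is solvable.

\emph{Step 4: conclusion.} If $k<n+1$, then both $\varrho$ and $n^{3/2}/m$ are at least of order $N^{1/8}$. Both sides of the claimed formula then tend to $1$.

Suppose that $k=n+1$. W.h.p.\ $Z$ is bounded, and then every nonzero $\mu=\Gamma(z_0,z)^\top$ obeying the sign conditions has $z_0>0$. Indeed, $z_0\le0$ would give $Gz\le z_0\rho\le0$, hence $z=0$ and $z_0=0$. So \eqref{eq:sign} is solvable only if the ray meets $\mathcal W$. Furthermore, $\varrho=(1+o(1))\pi n^{3/2}/(\sqrt3\,m)$.

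Finally, $\Prb(r\le t)=\erf(t/\sqrt2)$, and $\Prb((1-\delta)t\le r\le(1+\delta)t)=O(\delta)$ uniformly in $t$. Letting $\delta\to0$ proves the formula.
\end{proof}

For a min-max problem with $d\ne0$, exactness has a simple meaning. Adding $F_B^\top\lambda=d$ to $F_B^\top\mu=-d$ shows that the rows of $F_B$ positively span $\R^m$. The leader's relaxed decision then leaves the follower a single feasible point, and [\textbf{SLR}] is exact for all $g$ at once.

\subsection{A Subexponential Algorithm}

When Theorem~\ref{thm:si} does not give exactness, the leader has few variables, and enumeration is cheap. The count below extends to $n$ parameters the count of Adler \cite{Adl} and Haimovich \cite{Hai} for parametric linear programs.

\begin{theorem}\label{thm:alg}
There is an exact algorithm for \emph{[\textbf{BP}]} with the following property. For every $\delta>0$ there is a constant $C_\delta$ such that, in model \emph{[\textbf{SI}]}, with probability at least $1-\delta$ the algorithm solves at most $N^{C_\delta(1+(\kappa m)^{2/3})}$ linear programs of size polynomial in $q$.
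\end{theorem}

\begin{proof}
The algorithm solves [\textbf{SLR}] and stops if $u^*$ is bilevel feasible. Otherwise, it lists all bilevel feasible vertices of $P$ and returns the best one. This is correct because the bilevel feasible set is a union of faces.

A point is bilevel feasible if and only if it maximizes $(\xi,g)^\top u$ over $P$ for some $\xi\in\R^n$. To find a first such vertex, solve the follower's problem at $x^*$. If it is unbounded, no bilevel feasible point exists. Otherwise, take $\xi=L^\top\mu$ for an optimal dual solution $\mu$.

The vectors $\xi$ with a finite maximum form a convex set. This set is covered by finitely many closed sets, one for each vertex, on which that vertex is optimal. If two of these sets intersect, the two vertices lie on a common optimal face, and all vertices of that face are bilevel feasible. Hence the bilevel feasible vertices induce a connected subgraph of the graph of $P$. Graph search lists them with $O(N)$ linear programs per vertex.

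Fix a basis $B$. Almost surely, any $m$ rows of $F_B$ are independent and no $m-1$ rows have $g$ in their span. So if the $n$-dimensional affine space $\{\mu:F_B^\top\mu=g\}$ meets a closed orthant, it meets its interior. The number of such orthants is at most $\sum_{j\le n}\binom Nj\le(N+1)^n$, the maximum number of regions cut out of $\R^n$ by $N$ hyperplanes.

By sign invariance, the unconditional expected number of bilevel feasible vertices is at most $\binom qN2^{-q}(N+1)^n$. By \eqref{eq:solv}, its expectation in [\textbf{SI}] is at most $(N+1)^n$.

By Theorem~\ref{thm:si}, there is a constant $C$ such that the algorithm stops after the first test with probability at least $1-\delta$ whenever $n\ge C(1+(\kappa m)^{2/3})$. For smaller $n$, apply Markov's inequality to the number of bilevel feasible vertices.
\end{proof}

\subsection{The Rotation-Symmetric Model}

Model [\textbf{SI}] conditions on the event \eqref{eq:solv}, which is usually rare. Model [\textbf{RS}] involves no conditioning. We study it in the regime
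\[
q/N\to\alpha>2,\qquad n/N\to\nu\in(0,1),\qquad\kappa\to\kappa_0 .
\]
For a standard normal $H$, define $\tau>0$ by $\Prb(H>\tau)=1/\alpha$. Let $\Lambda$ be independent of $H$ and distributed as $H-\tau$ given $H>\tau$. Put $\beta:=\sqrt{\tau\,\E\Lambda}$. Integration by parts gives $\E\Lambda^2=1-\beta^2$. Define
\begin{equation}\label{eq:R}
\mathcal R:=\sup_{M}\frac{(\E HM)^2+\big(\E(\tau+\Lambda)M\big)^2-(1-\nu)\,\E M^2}{\big(\E(\tau+\nu\Lambda)M\big)^2},
\end{equation}
where $M$ ranges over nonzero, nonnegative, square-integrable random variables. Replacing $M$ by $\E[M\mid\Lambda,H]$ does not decrease the ratio, so functions of $(\Lambda,H)$ suffice. The threshold is
\begin{equation}\label{eq:kstar}
\kappa_*:=\frac1\beta\sqrt{D_0-\frac1{\mathcal R}},\qquad D_0:=\beta^2+\nu(1-\beta^2).
\end{equation}

The choice $M=\Lambda$ gives $\mathcal R\ge1/D_0$, so $\kappa_*$ is well defined. Also, truncating $H$ and $\Lambda$ and using the Cauchy--Schwarz inequality, we find $\varepsilon_0>0$ such that, for $M\ge0$,
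\begin{equation}\label{eq:spike}
(\E M)^2\le\varepsilon_0\,\E M^2\ \Longrightarrow\ (\E HM)^2+\big(\E(\tau+\Lambda)M\big)^2\le\tfrac{1-\nu}2\,\E M^2 .
\end{equation}
In particular, $\mathcal R$ is finite.

We first describe the optimal solution of [\textbf{SLR}]. The limit of its value is due to Stojnic \cite{Sto}. We extend $\lambda$ by zeros to $\R^q$. For vectors in $\R^q$, we write $\langle v,v'\rangle:=v^\top v'/N$ and $|v|^2:=\langle v,v\rangle$.

\begin{lemma}\label{lem:opt}
W.h.p.\ \emph{[\textbf{SLR}]} has an optimal solution $u^*$, and the following hold.
\begin{itemize}
\item[\emph{(a)}] $\|u^*\|\to1/\tau$ and $c^\top u^*\to\beta/\tau$ in probability.
\item[\emph{(b)}] For every $\delta>0$ there is $\varepsilon>0$ such that w.h.p.\ every $u\in P$ with $c^\top u\ge c^\top u^*-\varepsilon$ satisfies $\|u-u^*\|\le\delta$.
\item[\emph{(c)}] The empirical law of $(\beta N\lambda_i)_{i\in B}$ converges in $W_2$, in probability, to the law of $\Lambda$.
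\end{itemize}
\end{lemma}

\begin{proof}
Let $\Psi(\sigma):=\sigma^2-\alpha\E(\sigma H-1)_+^2$. Then $\Psi'(\sigma)=2\sigma(1-\alpha\Prb(\sigma H>1))$. So $\Psi$ has the unique maximizer $1/\tau$, with value $\beta^2/\tau^2$. Moreover, $\Psi(\sigma)/\sigma^2\to1-\alpha/2<0$ as $\sigma\to\infty$.

The auxiliary inequality for $Au\le\one$ is $\|(\|u\|\gamma-\one)_+\|\le h^\top u$. Put $\sigma=\|u\|$ and $t=c^\top u$, and divide by $\sqrt N$. Uniformly up to an error $o(1)(1+\sigma)$, the left side is $\sqrt{\sigma^2-\Psi(\sigma)}$, and the largest right side for given $(\sigma,t)$ is $\sqrt{\sigma^2-t^2}$. Hence every solution satisfies $t^2\le\Psi(\sigma)+o(1)(1+\sigma^2)$. Conversely, a solution exists w.h.p.\ for fixed $(\sigma,t)$ with $t^2<\Psi(\sigma)$.

Fix a small $\delta>0$. By Lemma~\ref{lem:gordon}, for all small $\varepsilon>0$, w.h.p.\ the optimal value is within $\varepsilon$ of $\beta/\tau$, and every $u\in P$ with $c^\top u\ge\beta/\tau-2\varepsilon$ has norm within $\delta$ of $1/\tau$. This proves (a). Applying the norm bound to $u$, $u^*$ and their midpoint, the parallelogram law gives $\|u-u^*\|^2\le16\delta/\tau$. This proves (b).

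For (c), note that w.h.p.\ $A^\top\lambda=c$, $\lambda\ge0$ and $\one^\top\lambda\le\beta/\tau+\varepsilon$. The auxiliary inequality for this system is $\|\|\lambda\|\gamma-c\|\le h^\top\lambda$. Put $v=\beta N\lambda$ and $v_0=(h-\tau\one)_+$. Multiplying by $\beta$, we obtain
\[
(1-o(1))\sqrt{|v|^2+\beta^2}\le\langle h,v\rangle\le\langle v_0,v\rangle+\beta^2+\tau\beta\varepsilon .
\]
Since $|v_0|^2+\beta^2\to1$, the angle between $(v,\beta)$ and $(v_0,\beta)$ has cosine at least $1-\tau\varepsilon-o(1)$. These two vectors have the same positive last coordinate. So $|v-v_0|$ is arbitrarily small when $\varepsilon$ is small.

The empirical law of the $N$ largest entries of $v_0$ converges in $W_2$ to the law of $\Lambda$, and sorting does not increase distances. Now apply Lemma~\ref{lem:gordon}(i) to the closed set of those $\lambda\ge0$ with $\one^\top\lambda\le\beta/\tau+\varepsilon$ for which the $N$ largest entries of $v$ have an empirical law at distance at least $\delta$ from that of $\Lambda$.
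\end{proof}

Next we identify the randomness that remains after [\textbf{SLR}] has been solved. As in the Kac--Rice formula, the conditional law is a Gaussian law weighted by a determinant.

\begin{lemma}\label{lem:cond}
Let $u=u^*$ and $b=Au$. Given $(B,u,\lambda)$, the entries $b_i$ with $i\notin B$ are independent $\mathcal N(0,\|u\|^2)$ variables conditioned to be less than $1$. Let $\Prb_1$ be the law of $A$ given $(B,u,\lambda,b)$, and let $\Prb_0$ be the law of
\begin{equation}\label{eq:P0}
\frac{b\,u^\top}{\|u\|^2}+\frac{\lambda\,(P_uc)^\top}{\|\lambda\|^2}+P_\lambda GP_u ,
\end{equation}
where $G$ is a $q\times N$ Gaussian matrix. Then $\Prb_1(\mathcal E)\le N\,\Prb_0(\mathcal E)^{1/2}$ for every event $\mathcal E$.
\end{lemma}

\begin{proof}
Fix $B$. Its optimality is determined by $u=A_B^{-1}\one$, $\lambda_B=A_B^{-\top}c$ and $b=Au$. For the rows outside $B$, ordinary Gaussian conditioning gives the stated law of $b_i$ and the rows in \eqref{eq:P0}. It remains to treat $X:=A_B$. We write $\lambda$ for $\lambda_B$.

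The inverse $W=X^{-1}$ has density proportional to $e^{-\|W^{-1}\|_F^2/2}|\det W|^{-2N}$. The pair $(u,\lambda)=(W\one,W^\top c)$ is linear in $W$, so conditioning restricts this density to an affine space. Since $c^\top u=\one^\top\lambda>0$,
\[
\R^N=\R\one\oplus\lambda^\perp=\R u\oplus c^\perp .
\]
Thus $W$ is an affine function of its restriction $W':\lambda^\perp\to c^\perp$, which is otherwise unconstrained. Likewise, $X$ is an affine function of $X'=(W')^{-1}$, and $\det X$ is a constant multiple of $\det X'$.

The change of variables from $W'$ to $X'$ contributes the Jacobian $|\det X'|^{-2(N-1)}$. Hence the conditional law of $X$ is the Gaussian measure on $\{X:Xu=\one,\ X^\top\lambda=c\}$, weighted by $(\det X')^2$. This Gaussian measure is the law of the $B$-rows of \eqref{eq:P0}.

On $c^\perp$, the deterministic part of these rows is the map
\[
v\mapsto\frac{u^\top v}{\|u\|^2}\Big(\one-\frac{c^\top u}{\|\lambda\|^2}\lambda\Big),
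\]
which has rank at most one. Also, $P_u$ maps $c^\perp$ bijectively onto $u^\perp$. So under $\Prb_0$, $\det X'$ is a constant multiple of $\Delta:=\det(G'+s\,e_1e_1^\top)$, for some number $s$ and a Gaussian matrix $G'$ of order $N-1$.

Write $|\Delta|$ as the volume spanned by the last $N-2$ columns times the distance of the first column from their span. This shows that $\Delta^2$ has the law of
\[
(s\omega+H)^2\prod_{j=2}^{N-1}\chi_j^2,
\]
where all variables are independent and $\omega$ is one coordinate of a uniform unit vector. The variables $\omega$ and $H$ are symmetric with kurtosis at most $3$, so the same holds for $s\omega+H$. Therefore
\[
\frac{\E\Delta^4}{(\E\Delta^2)^2}\le3\prod_{j=2}^{N-1}\frac{j+2}j=\frac{N(N+1)}2\le N^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:rs}
In model \emph{[\textbf{RS}]}, let $q/N\to\alpha>2$, $n/N\to\nu\in(0,1)$ and $\kappa\to\kappa_0$.
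\begin{itemize}
\item[\emph{(i)}] If $\kappa_0<\kappa_*$, then $z^*_{BP}=z^*_{SLR}$ w.h.p.
\item[\emph{(ii)}] If $\kappa_0>\kappa_*$, then there is $\varepsilon>0$ such that $z^*_{BP}-z^*_{SLR}\ge\varepsilon\,|z^*_{SLR}|$ w.h.p.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: conditioning.} Write $u=u^*$ and $\hat u=u/\|u\|=(\hat x,\hat y)$. By rotation invariance, the component of $\hat u$ orthogonal to $c$ has a uniformly random direction. By Lemma~\ref{lem:opt}(a), $c^\top\hat u\to\beta$. Consequently,
\begin{equation}\label{eq:geom}
\|\hat x\|^2=\chi+o(1),\qquad \hat y^\top d=\beta\|d\|^2+o(1),\qquad\hat y^\top g=\beta\,d^\top g+o(1),
\end{equation}
where $\chi:=\beta^2\|a\|^2+\nu(1-\beta^2)$. By Lemma~\ref{lem:cond}, for every $\delta>0$ there is $\varepsilon_1>0$ such that w.h.p.
\begin{equation}\label{eq:b}
\textstyle\sum_{i\in S}b_i^2\le\delta^2N\quad\text{whenever }|S|\le\varepsilon_1N .
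\end{equation}
Fix data $(B,u,\lambda,b)$ satisfying \eqref{eq:geom}, \eqref{eq:b} and parts (a) and (c) of Lemma~\ref{lem:opt}, with deterministic $o(1)$ errors. By Lemma~\ref{lem:cond}, we may work under $\Prb_0$, provided that our failure probabilities are $e^{-\Omega(N)}$.

\emph{Step 2: the auxiliary problem.} Under \eqref{eq:P0}, for $\mu\in\R^q$,
\[
A^\top\mu=\ell c+\xi\hat u+P_uG^\top P_\lambda\mu,\qquad \ell:=\frac{\lambda^\top\mu}{\|\lambda\|^2},\qquad \xi:=\frac{b^\top\mu-\ell\,c^\top u}{\|u\|}.
\]
The last $m$ rows of $P_uG^\top$ have the law of $\Sigma^{1/2}\tilde G$, where $\Sigma=I-\hat y\hat y^\top$ and $\tilde G$ is Gaussian. Put $e:=\theta g-\ell d$. The equation $F^\top\mu=\theta g$ then reads
\[
\tilde GP_\lambda\mu=w,\qquad w:=\Sigma^{-1/2}(e-\xi\hat y).
\]
Since $\Sigma^{-1}=I+\hat y\hat y^\top/\|\hat x\|^2$,
\begin{equation}\label{eq:w}
\|w\|^2=\|e\|^2+\frac{(\xi-\hat y^\top e)^2}{\|\hat x\|^2}-\xi^2 .
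\end{equation}
The auxiliary inequality of Lemma~\ref{lem:gordon} is
\begin{equation}\label{eq:aux}
\big\|\,\|P_\lambda\mu\|\gamma-w\,\big\|\le h^\top P_\lambda\mu .
\end{equation}
It is positively homogeneous in $(\mu,\theta)$, so any solution with $\theta>0$ can be rescaled to $\theta=1$.

Fix $\delta>0$, and decrease $\varepsilon_1$ if necessary. With probability $1-e^{-\Omega(N)}$, the following three statements hold.
\begin{itemize}
\item We have $|\|\gamma\|^2-m|\le\delta m$. The projection of $\gamma$ onto $\Sigma^{-1/2}\operatorname{span}\{d,g,\hat y\}$, which contains every $w$, has norm at most $\delta\sqrt m$.
\item The empirical law of $(\beta N\lambda_i,h_i)_{i\in B}$ is within $W_2$-distance $\delta$ of the law of $(\Lambda,H)$.
\item The bound \eqref{eq:b} holds with $h$ in place of $b$.
\end{itemize}
All three follow from Gaussian concentration. For the second, the distance tends to zero in probability and is an $N^{-1/2}$-Lipschitz function of $h$. For the third, $\max_S\|h_S\|$ is $1$-Lipschitz and has mean at most $\delta\sqrt N/2$ for small $\varepsilon_1$.

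Let $\mu\ge0$ be supported on $B\cup S$, where $S\cap B=\emptyset$ and $|S|\le\varepsilon_1N$. Write $v=\beta N\mu=v_B+v_S$. Couple a uniformly random index $i\in B$ with $(\Lambda,H)$ by an optimal $W_2$ coupling, and let $M:=v_i$. Then $M\ge0$ and $\E M^2=|v_B|^2$. By Cauchy--Schwarz, up to errors $O(\delta)|v|$,
\[
\ell=\frac{\E\Lambda M}{1-\beta^2},\qquad\beta\xi=\tau\,\E M-\beta^2\ell,\qquad\beta\,h^\top P_\lambda\mu=\E HM .
\]
Here and below, the implied constants depend only on $\alpha$ and $\nu$.

The square of the left side of \eqref{eq:aux} is $(1+O(\delta))(m\|P_\lambda\mu\|^2+\|w\|^2)$. By \eqref{eq:geom} and \eqref{eq:w}, $\beta^2$ times this square equals
\begin{equation}\label{eq:lhs}
Q(M,\theta)+(1-\nu)|v_S|^2+O(\delta)(|v|^2+\theta^2),
\end{equation}
where, with $\ell$ and $\xi$ replaced by the expressions just displayed,
\[
Q(M,\theta):=(1-\nu)\big(\E M^2-(1-\beta^2)\ell^2\big)+\beta^2\Big(\|e\|^2+\frac{(\xi-\beta d^\top e)^2}{\chi}-\xi^2\Big).
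\]

To simplify $Q$, put $Y:=\E(\tau+\nu\Lambda)M\ge0$. We have $D_0=\chi+\beta^2\|d\|^2$ and
\[
\beta\xi=Y-D_0\ell,\qquad\beta(\xi-\beta d^\top e)=Y-\chi\ell-\beta^2\theta\,d^\top g,\qquad \E(\tau+\Lambda)M=Y+(1-D_0)\ell .
\]
Expanding the squares gives
\begin{equation}\label{eq:Q}
Q(M,\theta)=(1-\nu)\E M^2-\big(\E(\tau+\Lambda)M\big)^2+\beta^2\theta^2+\frac{(Y-\beta^2\theta\,d^\top g)^2}{\chi}.
\end{equation}
The minimum of the last two terms over $\theta\ge0$ is $Y^2/D$, where
\[
D:=\chi+\beta^2(d^\top g)_+^2=D_0-\beta^2\kappa^2 .
\]
The last equality uses $\|d\|^2=\kappa^2+(d^\top g)_+^2$. By \eqref{eq:kstar}, $\kappa<\kappa_*$ is equivalent to $1/D<\mathcal R$.

\emph{Step 3: proof of (i).} By \eqref{eq:R} and \eqref{eq:Q}, there is a fixed $M\ge0$ such that $\min_{\theta\ge0}Q(M,\theta)$ is smaller than $(\E HM)^2$ by a positive constant, for all large $N$. By density, we may take $M=\varphi(\Lambda,H)$ with $\varphi\ge0$ bounded and Lipschitz. By the symmetry of $H$, we may assume that $\E HM>0$. The minimizing $\theta$ is bounded, and a slight increase makes it positive while preserving a margin.

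Set $v_i=\varphi(\beta N\lambda_i,h_i)$ for $i\in B$, and $v_i=0$ otherwise. The random variable attached to $v$ in Step~2 is within $O_\varphi(\delta)$ of $M$ in $L^2$. So for small $\delta$, \eqref{eq:lhs} shows that \eqref{eq:aux} holds.

For $\theta=1$, the pairs $(P_\lambda\mu,w)$ with $\mu\ge0$ supported on $B$ form a polyhedron. By Lemma~\ref{lem:gordon}(ii), the system in \eqref{eq:crit} is solvable with $\Prb_0$-probability $1-e^{-\Omega(N)}$. This proves (i).

\emph{Step 4: proof of (ii).} Now $1/D-\mathcal R$ is bounded below by a positive constant. We claim that, for some $c_0>0$ and all $M\ge0$ and $\theta\ge0$,
\begin{equation}\label{eq:margin}
Q(M,\theta)-(\E HM)^2\ge c_0(\E M^2+\theta^2).
\end{equation}
By \eqref{eq:R} and \eqref{eq:Q}, the left side is at least $(1/D-\mathcal R)\tau^2(\E M)^2$. If $(\E M)^2\le\varepsilon_0\E M^2$, then by \eqref{eq:spike} it is at least $\frac{1-\nu}2\E M^2$. In either case, it is at least a positive constant times $\E M^2$. It is also at least $\beta^2\theta^2-O(\E M^2)$. A convex combination of these two bounds gives \eqref{eq:margin}.

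For small $\delta$, \eqref{eq:lhs} and \eqref{eq:margin} show that \eqref{eq:aux} has no solution with $\theta=1$ and $\mu\ge0$ having at most $\varepsilon_1N$ nonzero entries outside $B$. The corresponding pairs $(P_\lambda\mu,w)$ form a finite union of polyhedra. By Lemmas~\ref{lem:gordon}(i) and~\ref{lem:cond}, w.h.p.\ no such $\mu$ satisfies $F^\top\mu=g$. Hence every bilevel feasible point has more than $\varepsilon_1N$ active constraints outside $B$.

It remains to show that such a point $u'$ is far from optimal. Fix $s>0$. If a constraint $i\notin B$ is active at $u'$, then $b_i\ge1-s$ or $A_i(u'-u^*)\ge s$. By Lemma~\ref{lem:cond}, w.h.p.\ the first alternative holds for $O(sN)$ indices. The operator norm of $A$ is $O(\sqrt N)$ w.h.p., so the second holds for $O(N\|u'-u^*\|^2/s^2)$ indices.

Taking $s$ small, we see that $\|u'-u^*\|$ is bounded below by a positive constant. By Lemma~\ref{lem:opt}(b), so is $c^\top u^*-c^\top u'$. Since $|z^*_{SLR}|\to\beta/\tau$, this proves (ii).
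\end{proof}

Both phases occur, and the exponent $3/2$ of Theorem~\ref{thm:si} appears again.

\begin{proposition}\label{prop}
We have $\kappa_*>0$ for all $\alpha>2$ and $\nu\in(0,1)$. For fixed $\alpha$,
\[
\kappa_*\sim\sqrt{\frac{2\pi}3}\;\frac{\nu^{3/2}}{\beta\,(\tau+\E\Lambda)}\qquad(\nu\to0).
\]
Moreover, $\kappa_*>1$ if $\nu$ is fixed and $\alpha$ is close to $2$, if $\alpha$ is fixed and $\nu$ is close to $1$, and at $(\alpha,\nu)=(5/2,1/2)$.
\end{proposition}

\begin{proof}
Rescale $M$ so that $M=\Lambda+\Xi$ with $\E\Lambda\Xi=0$. Then \eqref{eq:R} becomes
\begin{equation}\label{eq:Xi}
\mathcal R-\frac1{D_0}=\sup_{\Xi\ge-\Lambda,\ \E\Lambda\Xi=0}\frac{(\E H\Xi)^2-(1-\nu)\E\Xi^2-(1/D_0-1)(\tau\E\Xi)^2}{(D_0+\tau\E\Xi)^2}.
\end{equation}
The density of $\Lambda$ at zero is $p:=\tau+\E\Lambda$. So, as $\sigma\to0$,
\[
t(\sigma):=\E(\Lambda+\sigma H)_-^2\sim\frac p3\sqrt{\frac2\pi}\,\sigma^3 .
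\]

Take $M$ proportional to $(\Lambda+\sigma H)_+$. Then $\Xi=\sigma H+(\Lambda+\sigma H)_-+O(\sigma^3)$ in $L^2$. Hence $\E\Xi=O(\sigma^2)$ and $\E H\Xi=\sigma+O(\sigma^2)$, and the numerator in \eqref{eq:Xi} is at least
\[
\nu\sigma^2-t(\sigma)-O(\nu\sigma^3+\sigma^4).
\]
This is positive for small $\sigma$, so $\kappa_*>0$. For fixed $\nu$, the estimate is uniform in $\alpha\in(2,3]$. Since $\beta\to0$ as $\alpha\downarrow2$, it also shows that $\kappa_*\to\infty$ in that limit.

For an upper bound, let $\sigma=\E H\Xi$, which we may assume to be nonnegative. Then
\[
\E\Xi^2=\sigma^2+\E(\Xi-\sigma H)^2\ge\sigma^2+t(\sigma),
\]
so the numerator is at most $\nu\sigma^2-(1-\nu)t(\sigma)$. The ratio $t(\sigma)/\sigma^2$ is increasing. As $\nu\to0$, a positive numerator therefore requires $\sigma=O(\nu)$ and $\E\Xi^2=O(\nu^2)$, and the denominator then tends to $\beta^4$. The maximum of $\nu\sigma^2-\frac p3\sqrt{2/\pi}\,\sigma^3$ is $2\pi\nu^3/(3p^2)$. Thus $\mathcal R-1/D_0\sim2\pi\nu^3/(3p^2\beta^4)$, and \eqref{eq:kstar} gives the stated asymptotics.

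Finally, $\kappa_*>1$ is equivalent to $\mathcal R>1/(\nu(1-\beta^2))$. Taking $M$ to be the indicator of $\{H>K\}$, with $K$ large, shows that $\mathcal R\to\infty$ as $\nu\to1$. For $\nu=1/2$, the choice $M=H_+$ gives
\[
\mathcal R\ge\Big(\frac{\tau+\E\Lambda}{\tau+\E\Lambda/2}\Big)^2 .
\]
At $\alpha=5/2$ we have $\tau\approx0.2533$ and $\E\Lambda\approx0.7125$. So $\mathcal R>2.5$, while $2/(1-\beta^2)<2.45$.
\end{proof}

\section{Integer Bilevel Linear Programs}\label{sec:int}

Now let $x\in\{0,1\}^n$ and $y\in\{0,1\}^m$ in both [\textbf{BP}] and [\textbf{SLR}]. Draw the $q$ constraints independently from an arbitrary common distribution. Let $p(u,u')$ be the probability that one constraint is satisfied by $u$ and violated by $u'$.

Order $\{0,1\}^N$ by the leader's objective, breaking ties in a fixed way. Let $u^*=(x^*,y^*)$ be the first feasible point in this order. Let $\mathcal B$ be the event that $u^*$ exists and the follower has a second feasible response to $x^*$. If [\textbf{SLR}] is feasible and $\mathcal B$ does not occur, then $u^*$ solves [\textbf{BP}] for every $g$ simultaneously.

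The proof below is a correlation argument of Harris type. The fact that all better points are infeasible can only make the follower's alternatives less likely to be feasible.

\begin{theorem}\label{thm:int}
For every constraint distribution and every leader objective,
\[
\Prb(\mathcal B)\le e\sqrt q\ \max_{(x,y)}\ \sum_{y'\ne y}\exp\big(-q\,p((x,y),(x,y'))\big).
\]
In particular, if the constraints are $Au\le\frac12A\one$ with $A$ Gaussian, and $q\ge8\sqrt{mN}$, then
\[
\Prb(\mathcal B)\le e\,m\sqrt q\,\exp\Big(-\frac q{2\pi\sqrt N}\Big).
\]
\end{theorem}

\begin{proof}
First let the number of constraints be Poisson with mean $q$. Fix $u\ne u'$. Split the constraints into those violated by $u$, those satisfied by $u$ but violated by $u'$, and those satisfied by both. These three families are independent.

The event that $u^*=u$ and $u'$ is feasible says that the first two families are empty and the third cuts off all predecessors of $u$. The event $u^*=u$ says that the first family is empty and the other two together cut off all predecessors of $u$. Therefore
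\[
\Prb(u^*=u,\ u'\text{ is feasible})\le e^{-q\,p(u,u')}\,\Prb(u^*=u).
\]
Sum over $u=(x,y)$ and $u'=(x,y')$. Then condition on there being exactly $q$ constraints, an event of probability at least $1/(e\sqrt q)$. This gives the first bound.

In the Gaussian case, let $u$ and $u'$ differ in $k$ coordinates. The angle between $2u-\one$ and $2u'-\one$ is $2\arcsin\sqrt{k/N}$, and $p(u,u')$ is this angle divided by $2\pi$. Hence $p(u,u')\ge\sqrt{k/N}/\pi$. Using $\ln(ez)\le1.22\sqrt z$ for $z\ge1$, we also have
\[
\binom mk\le\Big(\frac{em}k\Big)^k\le e^{1.22\sqrt{km}}\le\exp\Big(\frac q{2\pi}\sqrt{\frac kN}\Big).
\]
So each of the $m$ possible values of $k$ contributes at most $\exp(-q/(2\pi\sqrt N))$ to the sum.
\end{proof}

The Gaussian system in Theorem~\ref{thm:int} is the binary perceptron. It is feasible w.h.p.\ when $q/N$ tends to a sufficiently small constant $\alpha>0$ \cite{BNSX}. For such $\alpha$ and $m\le q^2/(64N)$, one integer linear program thus solves the bilevel problem w.h.p. This allows the follower a constant fraction of the variables, and it covers min-max objectives.

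\section{Conclusion}\label{sec:con}

The worst-case results of \cite{KP} show that the single-level relaxation cannot be improved uniformly at comparable cost. We have shown that, over large and precisely delimited ranges of parameters, it is already exact on most Gaussian instances. This also bears on computational testing. An instance drawn from the exact phase is solved by its first relaxation and reveals nothing about a bilevel algorithm, whereas Theorem~\ref{thm:rs}(ii) supplies instances with a guaranteed gap.

Three questions remain open. The first is whether the thresholds persist for non-Gaussian or sparse constraints, or in the presence of separate leader constraints. The second is whether random instances in the inexact phase can be solved in polynomial time. The third is the location of the sharp threshold for binary variables.

\end{document}
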